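\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{myDef}[thm]{Definition}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}

\title{Small weighted and non-deterministic automata\\ cannot approximate each other}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask if a non-deterministic finite automaton (NFA) can be replaced by a small weighted automaton (WA) when errors are allowed.
The usual Hankel matrix arguments put no exponential obstacle in the way, but we show that the answer is no.
There is a polynomially ambiguous $n$-state NFA and, for each finite field, a distribution on words under which no $d$-state WA has accuracy above $\frac12+\frac{d}{2(2^n-1)}$.
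Over the reals, any pointwise error bounded below $\frac12$ requires all $2^n-1$ states of the subset construction.
With one more letter, the NFA separates two words that no WA over the given finite field can separate with fewer than $2^{n-3}$ states.
The same is true with the roles of NFAs and parity automata exchanged.
Finally, on words of length at most $m$, the number of states that a parity automaton needs to beat guessing on our language by a constant is $\min\{2^n,\log m\}$, up to a factor of $O(n)$ in either direction.
\end{abstract}

\section{Introduction}

Weighted automata (WAs) over a field can be minimized in polynomial time and learned efficiently from queries~\cite{BBBKV00}.
Neither is expected of non-deterministic finite automata (NFAs), so it is useful to know when one model can stand in for the other.
Kaznatcheev and Panangaden~\cite{KP21} treat NFAs and WAs over $\mathbb{Z}_2$ (WA2s) as one machine with two acceptance criteria, and show that either can be exponentially smaller than the other.
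Related separations appear in~\cite{AAF20,KW21}, and Leung's rank computation~\cite{L98} gives $n$-state NFAs whose equivalent WA2s need $2^n-1$ states.

These results concern exact recognition, while a learner is often content with a hypothesis that is right most of the time.
The difference matters.
The lower bound for WA2s in~\cite{KP21} comes from testing if two $n$-bit strings differ, and a random parity check with $O(n)$ states notices any difference half of the time.
More generally, isolation arguments replace ``there is an accepting path'' by ``the number of accepting paths is odd'' in polynomial time~\cite{VV86} and in non-uniform logarithmic space~\cite{GW96}.
Chistikov, Pi\'orkowski, Rino and van der Merwe~\cite{CPRM26} recently gave such a reduction for automata.
They turn a polynomially ambiguous $n$-state NFA into a random WA2 with $O(n\log m)$ states that has constant one-sided error on words of length $m$.
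This suggests our question: does every NFA have, for every distribution on words, a WA of polynomial size that predicts it better than a coin does?

Theorem~\ref{thm:main} answers no, with the best possible threshold.
Over a finite field, each state of the WA can buy only a $1/(2^n-1)$ share of the way from guessing to perfect accuracy.
Our NFA is polynomially ambiguous, so the dependence on $m$ in~\cite{CPRM26} cannot be removed.
Theorem~\ref{thm:real} gives the same threshold for pointwise approximation over the reals.
In Section~\ref{sec:two} we show that a distribution on two words can already reduce all small WA2s to guessing, and that WA2s can do the same to NFAs.
In Section~\ref{sec:length} we determine, up to factors of $n$, how the required size grows with the length of the words.

The closest earlier argument is OpenAI's lower bound for two-way deterministic automata~\cite{OAI26}.
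It studies the rank that an idempotent matching diagram loses when one pair is added to an identity relation, and shows that a lower bound on this loss doubles with every $31$ points.
We take from it the idea of amplifying such a loss through nested idempotent powers.
Our new step, Lemma~\ref{lem:split}, is for arbitrary matrices and doubles the rank with every single state, which makes the final bound exact.
It also uses no permutations of the states, which lets us work with a polynomially ambiguous NFA.
The words of minimal rank in Section~\ref{sec:two} are a version of Sipser's generic strings~\cite{S80}.

\section{Formal background}

\subsection{Automata and accuracy}

We write $[n]=\{1,\dots,n\}$, take logarithms in base $2$, and identify a language with its characteristic function.
Relations are composed from left to right, and $I_K$ is the identity relation on a set $K$.

\begin{myDef}
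For an NFA with states $[n]$ and a word $w$, let $R(w)$ be the set of pairs $(i,j)$ joined by a path labeled $w$, so that $R(uv)=R(u)R(v)$.
The NFA accepts $w$ if $R(w)$ relates a start state to a final state.
\end{myDef}

\begin{myDef}
A WA $M$ of size $d$ over a field $\mathbb{F}$ consists of vectors $\alpha,\omega\in\mathbb{F}^d$ and a matrix $M(\sigma)\in\mathbb{F}^{d\times d}$ for each letter $\sigma$.
For $w=\sigma_1\cdots\sigma_m$ we put
\[
M(w)=M(\sigma_1)\cdots M(\sigma_m),\qquad f_M(w)=\alpha^TM(w)\,\omega .
\]
We say that $M$ \emph{separates} $u$ and $v$ if $f_M(u)\neq f_M(v)$.
A WA2 accepts the words with $f_M(w)=1$.
\end{myDef}

The same definition makes sense over a commutative ring.
Our lower bounds allow any rule for turning the value $f_M(w)$ into a prediction:

\begin{myDef}
The \emph{accuracy} of $M$ for a language $L$ under a finitely supported distribution $\mu$ is the maximum of $\Pr_{w\sim\mu}[\phi(f_M(w))=L(w)]$ over all functions $\phi:\mathbb{F}\to\{0,1\}$.
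\end{myDef}

We will compare our bounds with what determinization gives:

\begin{prop}\label{prop:subset}
The language of an $n$-state NFA is computed by a WA of size $2^n-1$ over any field.
The language of an $n$-state WA2 is recognized by an NFA of size $2^n-1$.
\end{prop}

\begin{proof}
Track the set of reachable states, or the vector $\alpha^TM(w)$, and omit the empty set or the zero vector.
The resulting automaton has at most one path on each word, so it can be read in either model.
\end{proof}

Lower bounds for WAs usually come from the rank of the Hankel matrix $H_L(u,v)=L(uv)$, but the Hankel matrix of an NFA is easy to approximate.
Its entry at $(u,v)$ is an OR of $n$ bits, where bit $i$ says that $u$ reaches state $i$ and $v$ is accepted from there.
Each bit, as a matrix, has rank at most one.
Adding a random subset of these bits modulo $2$ gives a matrix of rank at most $n$ that keeps every $0$, and keeps each $1$ with probability $\frac12$.
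Over the reals, a polynomial of degree $O(\sqrt n)$ approximating OR~\cite{NS94} gives entrywise error $\frac13$ with rank $2^{O(\sqrt n\log n)}$.
We therefore have to use the fact that a WA applies the same matrices over and over.

\subsection{Tools from semigroup theory}

\begin{myDef}
An integer $r\ge1$ is an \emph{exponent} of a WA $M$ if $M(w)^r$ is idempotent for every word $w$.
\end{myDef}

The next two facts are standard.

\begin{lem}\label{lem:power}
If $X$ is a $d\times d$ matrix over a field with at most $q$ elements, then $X^a$ is idempotent for some $1\le a\le q^d$.
Hence $(q^d)!$ is an exponent of every WA of size at most $d$ over such a field.
\end{lem}

\begin{proof}
By the Cayley--Hamilton theorem, the powers of $X$ lie in a space of dimension at most $d$.
So they form a semigroup $\{X,\dots,X^s\}$ with $s\le q^d$, and every finite semigroup contains an idempotent.
\end{proof}

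\begin{lem}\label{lem:nested}
If $E$ and $E'$ are idempotent matrices with $EE'=E'E=E'$, then $E-E'$ is idempotent and $\rank(E-E')=\rank E-\rank E'$.
\end{lem}

\begin{proof}
Expanding shows that $E'$ and $E-E'$ are idempotents whose product in either order is zero.
So the image of $E$ is the direct sum of their images.
\end{proof}

\section{Size of approximating WAs}\label{sec:size}

Our hard NFA can make any move that does not decrease its state.

\begin{myDef}
Let $\Sigma_n$ be the set of all relations contained in $\{(i,j):1\le i\le j\le n\}$.
The \emph{triangular NFA} has alphabet $\Sigma_n$, states $[n]$, start state $1$, final state $n$, and $R(\sigma)=\sigma$ for each letter.
We call its language $L_n$.
\end{myDef}

An accepting path is determined by how many steps it takes from each state.
So a word of length $m$ has at most $(m+1)^n$ accepting paths, and this NFA is polynomially ambiguous.
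The large alphabet is only a convenience, as Section~\ref{sec:alphabet} will show.

\subsection{WAs over finite fields need exponentially many states}

\begin{thm}\label{thm:main}
For all $n,r\ge1$ there are $2^n-1$ pairs of words $u_i\notin L_n$, $v_i\in L_n$ such that every WA $M$ of size $d$ and exponent $r$, over any field, satisfies
\begin{equation}\label{eq:budget}
\sum_{i=1}^{2^n-1}\rank\bigl(M(u_i)-M(v_i)\bigr)\le d .
\end{equation}
Consequently, for all $n$ and $q$ there is a distribution under which every WA of size $d$ over a field with at most $q$ elements has accuracy at most $\frac12+\frac{d}{2(2^n-1)}$ for $L_n$.
\end{thm}

We will build the pairs from words that differ in a single connection and carry all later states along unchanged.

\begin{myDef}
For $1\le x<z\le n$ let $J_{x,z}=I_{\{x\}\cup\{z+1,\dots,n\}}$.
A pair of words $(u,v)$ is an \emph{$(x,z)$-switch} if
\[
R(u)=J_{x,z}\quad\text{and}\quad R(v)=J_{x,z}\cup\{(x,z)\}.
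\]
The \emph{cost} of a pair of words $(u,v)$ in a WA $M$ is $\rank(M(u)-M(v))$.
\end{myDef}

Adding a common prefix or suffix to a pair cannot increase its cost.
The main construction trades one carried state for a second switch:

\begin{myDef}\label{def:children}
Let $(u,v)$ be an $(x,z)$-switch with $z<n$, let $y=z+1$, and let $a,b\ge1$.
Take the letters
\[
\beta=J_{x,z}\cup\{(z,y)\},\qquad \iota=J_{x,y},\qquad \kappa=J_{x,y}\cup\{(z,y)\},
\]
and the words
\[
g=(u\beta)^a,\qquad t=g\,v\beta\,(u\beta)^{2a-1},\qquad h=t^b .
\]
The two \emph{$(a,b)$-children} of $(u,v)$ are the pairs $(\iota g,\ \iota h)$ and $(hu\kappa,\ hv\kappa)$.
\end{myDef}

\begin{prop}\label{prop:children}
For all $a,b\ge1$, both children are $(x,z+1)$-switches.
If $u$ and $v$ are shorter than $\ell$, then the words in the children are shorter than $5ab\ell$.
\end{prop}

\begin{proof}
We have $R(u\beta)=J_{x,z}$ and $R(v\beta)=J_{x,z}\cup\{(x,y)\}$.
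Since $J_{x,z}$ contains $(x,x)$ and $(y,y)$, it follows that
\[
R(g)=J_{x,z},\qquad R(t)=R(h)=J_{x,z}\cup\{(x,y)\}.
\]
Multiplying these on the left by $\iota$ removes only $(y,y)$, so the first child is an $(x,y)$-switch.
Next, $R(hu)=J_{x,z}\cup\{(x,y)\}$ and $R(hv)=J_{x,z}\cup\{(x,y),(x,z)\}$.
Multiplying on the right by $\kappa$ removes the pairs that end in $y$ and turns $(x,z)$ into $(x,y)$.
So the second child is an $(x,y)$-switch too.
For the lengths, $|u\beta|,|v\beta|\le\ell$ gives $|g|\le|h|\le3ab\ell$.
\end{proof}

Although both children are made from the same switch, a WA has to pay for them separately:

\begin{lem}\label{lem:split}
If $M(g)$ and $M(h)$ are idempotent, then the costs of the two children add up to at most the cost of $(u,v)$.
\end{lem}

\begin{proof}
Write $G,T,H$ for $M(g),M(t),M(h)$, and let $D=G\,(M(u)-M(v))$.
The word $t$ begins and ends with $g$, so $GT=TG=T$ and $HG=H$.
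Replacing the displayed $v$ in the definition of $t$ by $u$ gives $g^3$, whose matrix is $G$.
Therefore
\begin{align}
G-T&=D\;M\bigl(\beta(u\beta)^{2a-1}\bigr),\label{eq:GT}\\
G-H&=(G-T)(I+T+\dots+T^{b-1}).\label{eq:GH}
\end{align}
So the column space $\col(G-H)$ is contained in $\col D$.
It is also contained in the kernel of $H$, because $H(G-H)=H-H=0$.
The rank--nullity theorem for $H$ restricted to $\col D$ now gives
\begin{equation}\label{eq:split}
\rank D=\dim(\col D\cap\ker H)+\rank(HD)\ \ge\ \rank(G-H)+\rank(HD).
\end{equation}
The first child costs at most $\rank(G-H)$.
The second costs at most $\rank(HD)$, since $HD=H(M(u)-M(v))$.
Finally, $\rank D$ is at most the cost of $(u,v)$.
\end{proof}

It remains to find enough switches whose total cost is at most $d$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We maintain a word $e$, initially empty.
A \emph{step} with a letter $\sigma$ replaces $e$ by $e'=(e\sigma e)^r$.
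For any $M$ with exponent $r$, the matrices $M(e)$ and $M(e')$ satisfy the hypothesis of Lemma~\ref{lem:nested}.
So the costs of the pairs $(e,e')$ telescope, and their sum over all steps is at most $d$.

Let $R_x(w)$ consist of the pairs of $R(w)$ whose first entry is at least $x$.
Paths never decrease, so $R_x(uv)=R_x(u)R_x(v)$.
We run rounds $x=1,\dots,n$, keeping the invariant that $R_x(e)=I_{\{x,\dots,n\}}$ when round $x$ begins.

In round $x$, first take a step with $I_{[n]}\cup\{(x,z)\}$ for each of $z=x+1,\dots,n$ in order.
At the step for $z$ we have
\[
R_x(e)=I_{\{x,\dots,n\}}\cup\{(x,j):x<j<z\},\qquad R_x(e')=R_x(e)\cup\{(x,z)\}.
\]
Adding the prefix $J_{x,z}$ and the suffix $J_{x,z}\cup\{(z,z)\}$ turns $(e,e')$ into an $(x,z)$-switch.
Take its $(r,r)$-children repeatedly, for $n-z$ generations.
This produces $2^{n-z}$ pairs, each an $(x,n)$-switch, and by Lemma~\ref{lem:split} their total cost is at most the cost of $(e,e')$.
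Add the prefix $\{(1,x)\}$ to each of these pairs and record it.
Its first word is rejected and its second word is accepted.

End the round with a step with $I_{[n]\setminus\{x\}}$.
At this step $(x,x)\in R(e)$ and $(x,x)\notin R(e')$, while $R_{x+1}(e')$ is the identity required for the next round.
Record the pair $(e',e)$ with the prefix $\{(1,x)\}$ and the suffix $\{(x,n)\}$.
Again the first word is rejected and the second is accepted.

The recorded pairs depend only on $n$ and $r$, and their total cost is at most $d$.
Their number is
\[
\sum_{x=1}^n\Bigl(1+\sum_{z=x+1}^n2^{n-z}\Bigr)=\sum_{x=1}^n2^{n-x}=2^n-1 .
\]
This proves Equation~\ref{eq:budget}.

The claim about accuracy is trivial for $d\ge2^n-1$.
By Lemma~\ref{lem:power}, all smaller WAs over fields with at most $q$ elements share an exponent $r$.
Let the distribution pick $i$ uniformly and then toss a coin between $u_i$ and $v_i$.
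By Equation~\ref{eq:budget}, $M$ separates at most $d$ pairs.
On each of the other pairs it is right on exactly one of the two words.
\end{proof}

In particular, a WA over a finite field whose value determines membership in $L_n$ has at least $2^n-1$ states, matching Proposition~\ref{prop:subset}.
This includes acceptance by the test $f_M(w)\ne0$, for which $n$ states are enough over $\mathbb{Q}$.

There is also an algebraic reading.
Suppose that a finite semigroup of $d\times d$ matrices over any field maps homomorphically onto the monoid of upper triangular Boolean $n\times n$ matrices.
Choosing $M(\sigma)$ to be a preimage of $\sigma$ makes every term of Equation~\ref{eq:budget} positive, so $d\ge2^n-1$.
Kim and Roush~\cite{KR77} proved this bound for faithful representations of the monoid of all Boolean matrices.
The difficulty in our setting is that one relation may be represented by many different matrices.

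\subsection{Bounded real weights do not help}

\begin{thm}\label{thm:real}
Let $M$ be a WA over $\mathbb{R}$.
Suppose that $f_M$ is bounded, and that for some $\delta>0$ we have $|f_M(u)-f_M(v)|\ge\delta$ whenever $u\notin L_n$ and $v\in L_n$.
Then $M$ has at least $2^n-1$ states.
In particular, this holds if $\sup_w|f_M(w)-L_n(w)|<\frac12$.
\end{thm}

\begin{proof}
We may assume that $M$ is minimal, of size $d$.
Then the vectors $\alpha^TM(p)$ span $\mathbb{R}^d$ as $p$ ranges over words, and so do the vectors $M(p')\omega$.
Each entry of $M(w)$ is thus a fixed linear combination of values $f_M(pwp')$, and is bounded.
Let $S$ be the closure of the set of pairs $(M(w),R(w))$, where relations have the discrete topology.
It is a compact monoid, and we write $M(s)$ and $R(s)$ for the components of $s\in S$.
Every compact semigroup contains an idempotent~\cite{N52}, so each $s\in S$ has a sequence of positive powers that converges to an idempotent.

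We repeat the proof of Theorem~\ref{thm:main} with elements of $S$ in place of words.
In a step, let $e'$ be an idempotent limit of powers of $e\sigma e$.
Lemma~\ref{lem:nested} applies by continuity.
In Definition~\ref{def:children}, choose exponents $a_i$ so that $(u\beta)^{a_i}$ converges to an idempotent $g$ and, after passing to a subsequence, $(u\beta)^{a_i-1}$ converges to some $g'$.
Then $u\beta g'=g$.
Let $t=gv\beta g'g$, and let $h$ be an idempotent limit of powers $t^{b_i}$.

The relation of each limit is the relation of a finite power, so the calculations with $R$ are unchanged.
Equation~\ref{eq:GT} becomes $G-T=D\,M(\beta g'g)$.
As in Equation~\ref{eq:GH}, the columns of each $G-T^{b_i}$ lie in $\col D$, and hence so do those of the limit $G-H$.
We also have $HG=H$, so Equation~\ref{eq:split} still holds.

We obtain $2^n-1$ pairs $u_i,v_i\in S$ of total cost at most $d$, with $(1,n)\in R(v_i)\setminus R(u_i)$.
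Here $u_i$ is a limit of rejected words and $v_i$ is a limit of accepted words.
Thus $|\alpha^T(M(u_i)-M(v_i))\omega|\ge\delta$, and every pair costs at least $1$.
\end{proof}

Neither hypothesis can be dropped.
Counting the accepting paths takes $n$ states and has a gap but is unbounded.
Scaling each transition by $1/n$ makes it bounded but closes the gap.

\section{Two words are enough}\label{sec:two}

Theorem~\ref{thm:main} leaves a small WA a small advantage, so a vote among very many small WAs might still recognize the language.
We rule this out by letting the NFA start over.

\begin{myDef}
Let $L_n^\#$ be the language of the triangular NFA with one extra letter $\#$, where $R(\#)=\{(n,1)\}$.
\end{myDef}

A word lies in $L_n^\#$ exactly when all of its $\#$-separated blocks lie in $L_n$.

\subsection{NFAs can separate words that small WAs cannot}

\begin{thm}\label{thm:two}
For all $n\ge4$ and $q\ge2$ there are words $u\notin L_n^\#$ and $v\in L_n^\#$ that are not separated by any WA with fewer than $2^{n-3}$ states over any commutative ring with at most $q$ elements.
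\end{thm}

We first build one bad block that every small WA mistakes for some good block.
The bound on lengths is for use in Section~\ref{sec:length}.
Let $\tau$ be the letter $\{(1,n)\}$.

\begin{lem}\label{lem:blocks}
Let $q\ge2$, $1\le d<2^k$ and $k\le n-3$, and put $B=3(10q^{4d})^k$.
There are words $w_0,w_1,\dots,w_N$ of length at most $B$, with $1\le N\le B$, such that:
\begin{enumerate}
\item a word $w_{i_1}\cdots w_{i_s}\tau$ lies in $L_n^\#$ if and only if none of $i_1,\dots,i_s$ is $0$;
\item for every WA $M$ of size at most $d$ over a field with at most $q$ elements, there is a $j\ge1$ with $M(w_0)=M(w_j)$.
\end{enumerate}
\end{lem}

\begin{proof}
Start from the $(1,n-1-k)$-switch whose two words are single letters.
List all of its descendants after $k$ generations, allowing either child and all $a,b\le q^d$ in each generation.
By Proposition~\ref{prop:children}, this is a list of $N=(2q^{2d})^k$ pairs, each a $(1,n-1)$-switch with words shorter than $2(5q^{2d})^k$.
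Append the letter $I_{\{1,n\}}\cup\{(n-1,n)\}$ to all of these words.
The resulting pairs $(u_j,v_j)$ satisfy
\[
R(u_j)=I_{\{1,n\}},\qquad R(v_j)=I_{\{1,n\}}\cup\{(1,n)\}.
\]
Let $w_0=u_1u_2\cdots u_N\#$, and for $j\ge1$ let $w_j$ be the same word with its $j$th factor replaced by $v_j$.
These words have length at most $B$.
We have $R(w_0)=\{(n,1)\}$ and $R(w_j)=\{(1,1),(n,1)\}$ for $j\ge1$, which proves the first property.

Now fix $M$.
The initial switch costs at most $d$.
In each generation, Lemma~\ref{lem:power} lets us choose first $a$ and then $b$, both at most $q^d$, so that $M(g)$ and $M(h)$ are idempotent.
By Lemma~\ref{lem:split}, one child costs at most half as much as its parent.
After $k$ generations we reach a pair on our list of cost at most $d/2^k<1$.
For its index $j$ we have $M(u_j)=M(v_j)$, and so $M(w_0)=M(w_j)$.
\end{proof}

The index $j$ depends on $M$.
To remove this dependence, we find a context in which no good block has any effect.

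\begin{proof}[Proof of Theorem~\ref{thm:two}]
Apply Lemma~\ref{lem:blocks} with $k=n-3$ and $d=2^k-1$.
Up to isomorphism, the WAs in the theorem form a finite family $\mathcal{M}$.
Each has finitely many matrices $M(w)$, so they have a common exponent $r$.
Consider the non-empty products $e$ of $w_1,\dots,w_N$ such that $M(e)$ is idempotent for all $M\in\mathcal{M}$; one example is $w_1^r$.
Choose one that minimizes the sum of $\rank M(e)$ over the members of $\mathcal{M}$ that are defined over fields.
Put $e_j=(ew_je)^r$ for $0\le j\le N$.

For $j\ge1$ the word $e_j$ is another candidate, and none of its ranks exceeds the corresponding rank for $e$.
By minimality all of these ranks are equal, so Lemma~\ref{lem:nested} gives $M(e_j)=M(e)$ for every $M\in\mathcal{M}$ over a field.
By Lemma~\ref{lem:blocks}, each such $M$ has $M(e_0)=M(e_j)$ for some $j\ge1$.
Hence $M(e_0)=M(e)$.

For $M$ over a general ring, $M(e)-M(e_0)$ is still idempotent.
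By the case of fields, it vanishes modulo every maximal ideal.
The intersection of the maximal ideals of a finite commutative ring is nilpotent, so this matrix is also nilpotent and must be zero.
We can thus take $u=e_0\tau$ and $v=e\tau$.
\end{proof}

It follows that $L_n^\#$ is not a Boolean combination of WA2s with fewer than $2^{n-3}$ states each, however many are used.
Since deterministic automata (DFAs) are WA2s, the theorem also bears on Open Problem~3 of Demaine, Eisenstat, Shallit and Wilson~\cite{DESW11}.
They found a quadratic gap between the sizes of DFAs and NFAs that separate two words.
For DFAs alone, exponential gaps can be approached through the generic strings of~\cite{S80,KKM12}.
The gap in Theorem~\ref{thm:two} is within a factor of $8$ of the subset construction.

\subsection{WA2s can separate words that small NFAs cannot}

The other direction is easier, and follows from standard arguments about simple groups.
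We use that for $n\ge5$ the group $GL_n(\mathbb{Z}_2)$ is non-abelian and simple, is generated by two elements, and has no proper subgroup of index less than $2^n-1$; for the last fact see~\cite{C78} and~\cite[Table~5.2.A]{KL90}.

\begin{thm}\label{thm:converse}
For every $n\ge5$ there are two binary words that are separated by an $n$-state WA2, while every NFA with fewer than $2^n-1$ states accepts both or neither.
\end{thm}

\begin{proof}
Let $M(0)$ and $M(1)$ generate $\Gamma=GL_n(\mathbb{Z}_2)$, and let $f_M(w)$ be the top left entry of $M(w)$.
Put $N=2^n-2$.
Adding unused states, we need only consider the finitely many NFAs $A$ with state set $[N]$.
Let $S$ be the finite monoid of tuples $(M(w),(R_A(w))_A)$.
For an idempotent $e$ in the minimal ideal of $S$, the set $U=eSe$ is a group.
The first component of $e$ is the identity, so $U$ projects onto $\Gamma$.
Let $U_A$ be the image and $K_A$ the kernel of the projection of $U$ to the component of $A$.

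The group $U_A$ acts faithfully on at most $N$ points (cf.~\cite{MP69}).
Indeed, if $e_A$ is its identity, then it acts faithfully by union-preserving bijections on $\{Xe_A:X\subseteq[N]\}$.
So it permutes the union-irreducible members of this family.
These generate the family and are among the $N$ rows of $e_A$.

We claim that $K_A$ projects onto $\Gamma$.
Otherwise its image is trivial by simplicity, and $\Gamma$ is a quotient of $U_A$.
Fixing the points one at a time gives a chain of subgroups from $U_A$ down to the trivial group, with each index at most $N$.
The first member whose image in $\Gamma$ is proper then gives a proper subgroup of index at most $N$, a contradiction.

If two normal subgroups of $U$ project onto $\Gamma$, then so does their intersection, because it contains their commutator and $[\Gamma,\Gamma]=\Gamma$.
Hence $\bigcap_AK_A$ projects onto $\Gamma$.
Choose two of its elements whose matrices have different top left entries.
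Words representing them are separated by $M$ and have the same relation in every $A$.
\end{proof}

By Proposition~\ref{prop:subset}, the bound $2^n-1$ is exact.

\subsection{Four letters suffice}\label{sec:alphabet}

Consider the NFA on $[n]$, with start state $1$ and final state $n$, whose four letters act as a cyclic shift, the swap of $1$ and $2$, the copy $I_{[n]}\cup\{(1,2)\}$, and the erasure $I_{[n]\setminus\{1\}}$.
Its words realize every permutation, and so every copy from $i$ to $j$ and every erasure.
To realize $\sigma\in\Sigma_n$, go through $j=n,\dots,1$: erase $j$ if $(j,j)\notin\sigma$, and then copy $i$ to $j$ for each $i<j$ with $(i,j)\in\sigma$.
To realize $\#$, follow $\{(n,n)\}$ by a permutation.

Substituting these words for letters preserves acceptance.
It also turns a WA on four letters into a WA on $\Sigma_n\cup\{\#\}$ with the same size, whose matrices and values are among the original ones.
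So Theorems~\ref{thm:main}, \ref{thm:real} and~\ref{thm:two} all hold for this one $n$-state NFA, although it is not polynomially ambiguous.

\section{Size grows with the logarithm of the word length}\label{sec:length}

The words used so far are very long.
We now show how much of the lower bound survives when their length is limited.

\begin{thm}\label{thm:length}
There is a constant $m_0$ such that for all $n\ge4$ and $m\ge m_0$:
\begin{enumerate}
\item Under some distribution on words of length at most $m$, every WA2 with fewer than
\[
\min\Bigl\{2^{n-3},\ \frac{\log m}{20\log\log m}\Bigr\}
\]
states has accuracy at most $\frac12+m^{-1/8}$ for $L_n^\#$.
\item Under every distribution on words of length at most $m$, some WA2 with at most $\min\{2^n-1,\ n\lceil\log 2m\rceil\}$ states has accuracy at least $\frac47$ for $L_n^\#$.
\end{enumerate}
\end{thm}

For the lower bound, we hide the bad block of Lemma~\ref{lem:blocks} among many random good ones.

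\begin{proof}[Proof of part 1]
Let $d$ be the largest integer strictly below the stated minimum, and let $k=\lfloor\log d\rfloor+1$.
For large $m$ we have $1\le d<2^k$ and $k\le\min\{n-3,\log\log m\}$.
Apply Lemma~\ref{lem:blocks} with $q=2$.
Then
\[
\log B=4dk+O(k)\le\tfrac15\log m+O(\log\log m),
\]
so $B\le m^{1/4}$ for large $m$.
Let $s=\lfloor\sqrt m\rfloor$, and draw $i_1,\dots,i_s$ independently and uniformly from $[N]$.
With probability $\frac12$, overwrite one uniformly chosen position by $0$.
Output $w_{i_1}\cdots w_{i_s}\tau$.
This word has length at most $m$, and it lies in $L_n^\#$ exactly when nothing was overwritten.

Fix a WA2 $M$ of size at most $d$, and take $j\ge1$ with $M(w_0)=M(w_j)$.
The value of $f_M$ would be the same if we overwrote by $j$ in place of $0$.
So the accuracy of $M$ is at most $\frac12+\frac\Delta2$, where $\Delta$ is the total variation distance between a uniform sequence in $[N]^s$ and one with a random position overwritten by $j$.
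If a sequence has $X$ entries equal to $j$, then its probability under the second distribution is $NX/s$ times its uniform probability.
Under the uniform distribution, $X$ is binomial with parameters $s$ and $1/N$.
Hence
\[
\Delta=\frac12\,\mathbb{E}\Bigl|\frac{NX}{s}-1\Bigr|\le\frac12\sqrt{\operatorname{Var}\Bigl(\frac{NX}{s}\Bigr)}=\frac12\sqrt{\frac{N-1}{s}}\le m^{-1/8}.\qedhere
\]
\end{proof}

The upper bound is the construction of~\cite{CPRM26}.
The letter $\#$ makes our NFA exponentially ambiguous, so we check that it still applies.

\begin{proof}[Proof of part 2]
The bound $2^n-1$ is Proposition~\ref{prop:subset}.
For the other bound, give every transition from state $i$ the weight $\xi_i$, an indeterminate over $\mathbb{Z}_2$.
On a word without $\#$, distinct accepting paths have distinct monomials, so the sum over accepting paths is non-zero exactly when the word is accepted.
On a general word $w$, the sum is a power of $\xi_n$ times the product of the sums for the blocks.
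It is therefore a polynomial of degree at most $|w|$ that is non-zero exactly when $w\in L_n^\#$.

Let $k=\lceil\log2m\rceil$, and choose the $\xi_i$ independently and uniformly from the field with $2^k$ elements.
By the Schwartz--Zippel lemma, each accepted word of length at most $m$ gets a non-zero value with probability at least $\frac12$.
View the state space as $\mathbb{Z}_2^{nk}$, and apply a uniformly random $\mathbb{Z}_2$-linear functional to the value.
This gives a random WA2 with $nk$ states.
It rejects every word outside $L_n^\#$, and accepts each word of $L_n^\#$ of length at most $m$ with probability at least $\frac14$.

If $L_n^\#$ has probability $p$ under the given distribution, then some outcome has accuracy at least $1-\frac34p$.
The constant prediction has accuracy $p$, and $\max\{p,1-\frac34p\}\ge\frac47$.
\end{proof}

\section{Discussion and Conclusion}

The two exponential separations of~\cite{KP21} both survive, for suitable languages, when exact recognition is weakened to telling two fixed words apart.
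We know of no earlier exponential lower bound for approximating NFAs by WAs over finite fields.
The reason for our bound differs from the reason for the exact one.
Across any single cut of the input, a few random parities summarize an NFA well.
But a WA has to keep using the same matrices, and Lemma~\ref{lem:split} shows that nested repetition then forces it to pay for as many dimensions as the subset construction has states.

For learning, this means that no method whose hypotheses are WA2s, or ensembles of WA2s, can predict all $n$-state NFAs under all distributions using automata of size polynomial in $n$ alone.
It is not a hardness result for learners whose hypotheses may grow with the length of the examples.
By Theorem~\ref{thm:length}, the two words of Theorem~\ref{thm:two} cannot both be shorter than doubly exponential in $n$.

Two questions remain open.
The bounds in Theorem~\ref{thm:length} differ by a factor of $O(n^2)$, and it would be good to close this gap.
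More importantly, we do not know if $\mathrm{poly}(n,\log m)$ states suffice to approximate \emph{every} $n$-state NFA on words of length $m$, or if exponential ambiguity can force a faster growth in $m$.

\end{document}
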